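\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\NRes}{\operatorname{NRes}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}{Algorithm}
\allowdisplaybreaks

\begin{document}

\title{Exponential lower bounds for the Newton-GADI method started from Bass's matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
The Newton-GADI method of Li, Jiang and Zhang solves a complex algebraic Riccati equation by an inner iteration whose recommended shift is the norm of the closed-loop matrix. We count its steps, in exact arithmetic, when it starts from Bass's stabilizing matrix $X_0$. For \emph{every} controllable equation of order $n$ with $m$ inputs and coefficients of bounded norm, the method stagnates for a number of inner steps that is exponential in $n/m$, up to a polynomial factor in $n$. This holds for all relaxation parameters and all inner stopping rules. If the constant term is positive definite, the best stopping rule takes $\|X_0\|^{1/2}$ steps, up to a logarithm and a polynomial in $n$ and in the conditioning of the equation. A constant shift replaces $\|X_0\|^{1/2}$ by $\log\|X_0\|$. A linear cost remains even with exact inner solves and a line search in $[0,2]$: Newton's method from $X_0$ needs $\Omega(n/m)-O(\log n)$ steps to reach a gain of polynomial size. On a well-conditioned tridiagonal equation, the best stopping rule takes $(17.83\ldots)^{n}$ inner steps up to polynomial factors, and the exact Newton method takes $\Theta(n)$ steps.

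\section{Introduction}

We study the cost of solving the complex continuous-time algebraic Riccati equation (CARE)
\begin{align}
\calR(X):=A^*X+XA-XKX+Q=0,
\label{care}
\end{align}
where $A,K,Q\in\bbC^{n\times n}$ and $K,Q$ are Hermitian positive semi-definite. Write $K=BB^*$ with $B\in\bbC^{n\times m}$ and $m=\operatorname{rank}K$. In linear-quadratic control $m$ is the number of inputs, and it is often much smaller than $n$. We always assume that $(A,K)$ is controllable and $(A,Q)$ is detectable. Then \eqref{care} has a unique positive semi-definite solution $X_*$, and $A-KX_*$ is stable \cite{LR}.

Kleinman \cite{Kl} showed that Newton's method converges to $X_*$ from any stabilizing matrix. A textbook way to find such a matrix is the method of Bass \cite{Ar}. Benner and Byers \cite{BB} added a line search to shorten the slow initial phase, and Feitzinger, Hylla and Sachs \cite{FHS} allowed inexact solution of the Lyapunov equation in each step. Later convergence results include \cite{BMM,Re}. Li, Jiang and Zhang \cite{LJZ} solve the Lyapunov equations by the general alternating-direction implicit (GADI) iteration. They use an initial matrix of Bass's type (see Remark \ref{printed}), prove convergence of the inner iteration, and recommend the norm of the closed-loop matrix as a quasi-optimal shift. Low-rank and warm-started variants of the inner iteration appear in \cite{ZX,SS}. The total number of steps is not estimated in \cite{LJZ}.

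The closest earlier results concern conditioning. Solutions of Lyapunov equations with a low-rank right-hand side are exponentially ill-conditioned, as shown by Penzl \cite{Pe}, Mullhaupt and Riedel \cite{MR}, and Beckermann and Townsend \cite{BT}. Placing many poles with one input is also ill-conditioned \cite{MX}. So it is known that Bass's matrix is large when $m\ll n$. This does not by itself give a step count, because the shift is recomputed whenever the inner iteration is stopped, and a single step may reduce a large matrix by a large factor. We know of no earlier lower bound on the number of steps that holds for every equation.

We prove three results.
\begin{enumerate}
\item Take the shift and the Bass parameter $\beta=1+a$ of \cite{LJZ}, where $a=\|A\|_\infty>0$. For any relaxation parameters and inner stopping rule, the normalized residual is at least $1/(17\beta n^{3/2})$ during the first
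\begin{align}
\frac{a}{480\,n^6\,(4\beta+\|K\|\|Q\|)^4}\left(\frac{1+a+\sqrt{1+2a}}{a}\right)^{n/m}
\label{headline}
\end{align}
inner steps (Theorem \ref{lower}).
\item For $Q>0$ the least possible number of inner steps is $\|X_0\|^{1/2}$, up to polynomial and logarithmic factors. With the constant shift $\beta$ it is at most a polynomial times $\log\|X_0\|$ (Theorem \ref{upper}).
\item With exact inner solves and step lengths in $[0,2]$, the gain $KX_k$ stays exponentially large in $n/m$ for $\Omega(n/m)$ Newton steps, if $a$ is bounded (Theorem \ref{newtonlower}). Theorem \ref{newtonupper} gives an upper bound whose leading term is linear in $n$.
\end{enumerate}
The first result compares two norms. In the inner product defined by $X_0$ the closed-loop matrix is normal and has norm $O(n\beta)$, whereas its Euclidean norm, which sets the shift, is exponentially large. The proofs also use several classical ideas: the averaging argument behind Gonchar's bound for Zolotarev numbers \cite{Go}, monotonicity as in modified policy iteration \cite{PS}, Kalman's return difference identity \cite{Ka}, Bode's integral, and the view of Newton's method as a spectral factorization \cite{Wi,An}.

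Section \ref{sec2} states the algorithm and proves the bounds. Section \ref{sec3} works out two examples, and Section \ref{sec4} concludes.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_j(\cdot)$ for eigenvalues. Inequalities between Hermitian matrices are in the semi-definite order. A matrix is positive stable if its eigenvalues have positive real parts. The smallest positive eigenvalue of $K$ is $\lambda_K$.

\section{Newton-GADI algorithms}
\label{sec2}

\subsection{Iteration schemes}

Put $M(X)=KX-A$ and $F(X)=XKX+Q$. For Hermitian $X$ and $Y$,
\begin{align}
F(X)-M(X)^*Y-YM(X)=\calR(Y)+(Y-X)K(Y-X).
\label{key}
\end{align}
With $A_k=M(X_k)$, the Newton step is
\begin{align}
A_k^*X_{k+1}+X_{k+1}A_k=F(X_k).
\label{newton}
\end{align}

\begin{thm}[\cite{Kl,LR}]
\label{kleinman}
If $X_0$ is Hermitian and $A_0$ is positive stable, then all $A_k$ given by \eqref{newton} are positive stable, $X_1\ge X_2\ge\cdots\ge X_*$, and $X_k\to X_*$.
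\end{thm}

After the half step is eliminated, a GADI step of \cite{LJZ} for \eqref{newton} reads
\begin{align}
Y\longmapsto Y+(2-\omega)\,\alpha\,(\alpha I+A_k^*)^{-1}\big[F(X_k)-A_k^*Y-YA_k\big](\alpha I+A_k)^{-1},
\label{gadi}
\end{align}
where $\alpha>0$ and $0\le\omega<2$. The choice recommended there is $\alpha=\|A_k\|$, $\omega=1$. Bass's matrix is $X_0=Z^{-1}$, where
\begin{align}
(A+\beta I)Z+Z(A+\beta I)^*=2K.
\label{bass}
\end{align}

\begin{alg}[Newton-GADI with an arbitrary inner stopping rule]
\label{alg}
\leavevmode

Step 1. Compute $X_0$ from \eqref{bass} and set $k=0$.

Step 2. Starting from $Y=X_k$, apply \eqref{gadi} $\ell_k\ge1$ times. Call the result $X_{k+1}$.

Step 3. Stop if $\NRes(X_{k+1})$ is below the tolerance, where
\[
\NRes(X)=\frac{\|\calR(X)\|}{\|A^*X\|+\|XA\|+\|XKX\|+\|Q\|}.
\]
Otherwise increase $k$ by one and go to Step 2.
\end{alg}

The numbers $\ell_k$ are arbitrary. Thus the inner tolerances and forcing terms of both algorithms in \cite{LJZ} are covered.

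\begin{remark}
\label{printed}
As printed, Step 1 of Algorithm 1 in \cite{LJZ} has $(A^*,Q)$ where \eqref{bass} has $(A,K)$, and Algorithm 2 there also reverses a sign. The printed matrix need not be stabilizing: $A=K=1$, $Q=4$ gives $X_0=3/4$ in the first algorithm. We therefore use Bass's formula. It agrees with the first printed formula when $Q=K$ and $A-A^*$ is a multiple of $I$, so Example \ref{ex1} applies to that version too.
\end{remark}

We assume throughout that
\begin{align}
\|A^j\|\le\Gamma a^j\quad(j\ge0),\qquad 0<a<\beta,
\label{power}
\end{align}
and we set
\[
\delta=\beta-a,\qquad \mu=4n\beta+\frac{\Gamma^2\|K\|\|Q\|}{\delta},\qquad
\chi=\frac{\beta+\sqrt{\beta^2-a^2}}{a}>1.
\]
The choice $\beta=1+\|A\|_\infty$ of \cite{LJZ} satisfies \eqref{power} for every $A\ne0$, with $a=\|A\|_\infty$, $\delta=1$ and $\Gamma=\sqrt n$. For normal $A$ one may take $\Gamma=1$. From \eqref{power},
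\begin{align}
\|e^{\pm tA}\|\le\Gamma e^{at}\quad(t\ge0),\qquad \|(sI-A)^{-1}\|\le\frac{\Gamma}{|s|-a}\quad(|s|>a).
\label{resolvent}
\end{align}
In particular $A+\beta I$ is positive stable, and $Z>0$ by controllability.

\subsection{Convergence analysis}

We pass to the basis in which $X_0$ is the identity:
\[
\hat A=X_0^{1/2}AX_0^{-1/2},\qquad \hat K=X_0^{1/2}KX_0^{1/2},\qquad \hat X=X_0^{-1/2}XX_0^{-1/2}.
\]
Closed-loop matrices transform like $A$, while $Q$ and residuals transform like $X$. For given $\alpha$ and $\omega$, the step \eqref{gadi} keeps its form.

Let $p(s)=\det(sI-A)$, $p_X(s)=\det(sI+M(X))$ and $p^\#=p_{2X_0}$. Since $K$ has rank $m$,
\begin{align}
\left|\frac{p_Y(s)}{p_X(s)}\right|\le\Big(1+\big\|K(Y-X)(sI+M(X))^{-1}\big\|\Big)^m,
\label{ratio}
\end{align}
and the norm may be taken in either basis. We also use the inequality
\begin{align}
\|V-V^*\|\le2\max_j|\operatorname{Im}\lambda_j(V)|+\|V+V^*\|_F.
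\label{schur}
\end{align}
It holds because, in a Schur basis of $V$, the off-diagonal entries of $V-V^*$ and $V+V^*$ have the same moduli.

\begin{proposition}
\label{initial}
Bass's matrix has the following properties.

(i) $\|Z\|\le\Gamma^2\|K\|/\delta$. Both $\|X_0KX_0\|$ and $\|\calR(X_0)-Q\|$ are at least $\delta\|X_0\|/\Gamma^2$.

(ii) $\hat A_0+\hat A_0^*=2\beta I$ and $n\delta\le\tr\hat K\le2n\beta\le\mu/2$. Also $\|\hat A_0\|\le\mu$ and $\|\hat K\|+\|\hat Q\|\le\mu$.

(iii) $p^\#(s)=\prod_j\big(s+2\beta+\overline{\lambda_j(A)}\big)$.
\end{proposition}

\begin{proof}
Multiplying \eqref{bass} by $X_0$ on both sides gives the first of the identities
\begin{align*}
(A+\beta I)^*X_0+X_0(A+\beta I)&=2X_0KX_0,\\
(A-\beta I)^*X_0+X_0(A-\beta I)&=2(\calR(X_0)-Q),
\end{align*}
and the second follows from it. Write the solutions of these equations and of \eqref{bass} as integrals over $t\ge0$, and use $\|e^{t(\pm A-\beta I)}\|\le\Gamma e^{-\delta t}$. This proves (i).

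In the new basis \eqref{bass} is $\hat A+\hat A^*+2\beta I=2\hat K$. Hence $\hat A_0=\beta I-(\hat A-\hat A^*)/2$ and $\tr\hat K=n\beta+\re\tr A$. By \eqref{schur} with $V=\hat A+\beta I$, we have $\|\hat A-\hat A^*\|\le2a+4n\beta$, so $\|\hat A_0\|\le4n\beta$. Together with $\|\hat Q\|\le\|Q\|\|Z\|$, this proves (ii).

Finally, \eqref{bass} gives $M(2X_0)=2\beta I+ZA^*Z^{-1}$, which proves (iii).
\end{proof}

The gain is large in a whole neighborhood of $X_0$. Put
\[
\theta=\frac{\delta}{6\Gamma^2\mu}\le\frac1{24},\qquad
g=\max\left\{\frac{\sqrt{\delta\lambda_K\|X_0\|}}{2\Gamma},\ \frac{a\delta^2}{5\Gamma\mu^2}\,\chi^{n/m}\right\}.
\]

\begin{proposition}
\label{gain}
Let $X$ be Hermitian with $\|\hat X-I\|\le\theta$, and let $M=M(X)$. Then $(\hat M+\hat M^*)/2\ge(\beta-\delta/12)I$, $\|KX\|\ge g$, and $\|M\|\ge g/(2\Gamma)$.
\end{proposition}

\begin{proof}
The first claim follows from $\hat M=\hat A_0+\hat K(\hat X-I)$. Next,
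\[
\|K^{1/2}(X-X_0)\|\le\theta\sqrt{\mu\|X_0\|}\le\frac{\sqrt{\delta\|X_0\|}}{2\Gamma},
\qquad \|K^{1/2}X_0\|\ge\frac{\sqrt{\delta\|X_0\|}}{\Gamma}.
\]
As $K^2\ge\lambda_KK$, the norm $\|KX\|$ is at least the first term in $g$.

For the second term, take
\[
r=a+\frac{a\delta}{2n\beta}\le a+\frac\delta2,\qquad \sigma=\sqrt{\beta^2-r^2},\qquad \chi_r=\frac{\beta+\sigma}{r}.
\]
We have $\log\chi_r=\operatorname{arcosh}(\beta/r)$. The derivative of $x\mapsto\operatorname{arcosh}(\beta/x)$ has modulus at most $2\beta/(a\delta)$ on $[a,r]$, so $\chi_r^n\ge\chi^n/e$.

The map $z=(s+\beta-\sigma)/(s+\beta+\sigma)$ takes the half-plane $\re s>-\beta$ to the unit disk, and the disk $|s|<r$ to $|z|<1/\chi_r$. By Proposition \ref{initial}(iii), $p/p^\#$ becomes a Blaschke product of degree $n$ with all its zeros in the smaller disk. The mean of $\log|p/p^\#|$ over $|z|=1/\chi_r$ is therefore $-n\log\chi_r$. Hence $|p^\#(s)/p(s)|\ge\chi^n/e$ for some $s$ with $|s|=r$.

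At this point $\|(sI+\hat M)^{-1}\|\le12/(5\delta)$. Also $\|\hat K(2I-\hat X)\|\le25\mu/48$ and $\|KX\|\ge\tr(\hat K\hat X)/n\ge\delta/2\ge r-a$. So \eqref{ratio} and \eqref{resolvent} give
\[
\left|\frac{p^\#(s)}{p_X(s)}\right|^{1/m}\le1+\frac{5\mu}{4\delta}\le\frac{3\mu}{2\delta},\qquad
\left|\frac{p_X(s)}{p(s)}\right|^{1/m}\le\frac{2\Gamma\|KX\|}{r-a}\le\frac{\Gamma\mu\|KX\|}{a\delta}.
\]
Multiplying these and using $3e/2<5$ proves $\|KX\|\ge g$.

The eigenvalues of $M$ have real parts greater than $a$, so $\|M\|\ge a$. Thus $\|KX\|\le\|M\|+\Gamma a\le2\Gamma\|M\|$.
\end{proof}

\begin{thm}
\label{lower}
In Algorithm \ref{alg}, let every inner step use some $\alpha\ge\|A_k\|$ and some $\omega\in[0,2)$. Put
\[
N_0=\frac{\delta g}{96\Gamma^3\mu^2}
=\max\left\{\frac{\delta^{3/2}\sqrt{\lambda_K\|X_0\|}}{192\,\Gamma^4\mu^2},\ \frac{a\delta^3}{480\,\Gamma^4\mu^4}\,\chi^{n/m}\right\}.
\]
If $X$ is the iterate after a total of $N$ inner steps and $1\le N\le N_0$, then
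\[
(1-\theta)X_0\le X\le(1+\theta)X_0,\qquad \NRes(X)\ge\frac{\delta}{17\,\Gamma^3\beta}.
\]
\end{thm}

\begin{proof}
Suppose that the outer iterate $X_k$ and the current inner iterate $Y$ satisfy $\|\hat X_k-I\|\le\theta$ and $\|\hat Y-I\|\le\theta$. By Proposition \ref{gain}, $\|(\alpha I+\hat A_k)^{-1}\|\le1/\alpha$ and $\alpha\ge g/(2\Gamma)$. By Proposition \ref{initial}(ii), the bracket in \eqref{gadi} has norm at most $3(1+\theta)^2\mu\le4\mu$ in the new basis. So the step changes $\hat Y$ by at most
\[
\frac{8\mu}{\alpha}\le\frac{16\Gamma\mu}{g}=\frac{\theta}{N_0}.
\]
Induction gives $\|\hat X-I\|\le N\theta/N_0\le\theta$, which is the first claim.

Let $E=X-X_0$. Then $\calR(X)-\calR(X_0)=-A_0^*E-EA_0-EKE$ has norm at most $3\mu\theta$ in the new basis. Its norm in the original basis is thus at most $\delta\|X_0\|/(2\Gamma^2)$. Since $N_0\ge1$, we have $\|K\|\|X_0\|\ge g\ge4\mu$, and so $\|Q\|\le\delta\|X_0\|/(4\Gamma^2)$. Proposition \ref{initial}(i) now gives
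\[
\|\calR(X)\|\ge\frac{\delta\|X_0\|}{4\Gamma^2}\ge\|Q\|.
\]
As $\|XKX\|\le2\|A\|\|X\|+\|Q\|+\|\calR(X)\|$, the denominator of $\NRes(X)$ is at most
\[
4\Gamma a(1+\theta)\|X_0\|+3\|\calR(X)\|\le\Big(\frac{17\Gamma^3a}{\delta}+3\Big)\|\calR(X)\|\le\frac{17\Gamma^3\beta}{\delta}\|\calR(X)\|.\qedhere
\]
\end{proof}

\begin{remark}
Taking $\delta=1$ and $\Gamma=\sqrt n$ gives \eqref{headline}. The three test equations in \cite{LJZ} have nonsingular $K$, so that $n/m=1$ and \eqref{headline} says nothing about them.
\end{remark}

\subsection{Parameter selection}

We now show that the power $\|X_0\|^{1/2}$ in Theorem \ref{lower} is correct, and that a different shift removes it. In this subsection $Q>0$ and
\[
P=2+n+\beta+\delta^{-1}+\Gamma+\|K\|+\lambda_K^{-1}+\|Q\|+\|Q^{-1}\|+\|X_*\|.
\]
The letter $C$ denotes absolute constants, which may change from one occurrence to the next.

\begin{thm}
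\label{upper}
Let $Q>0$, $\omega=1$, $0<\varepsilon<1$ and $L=\log((2+\|X_0\|)/\varepsilon)$. For a suitable $\ell_0$ and $\ell_1=\ell_2=\cdots=1$, Algorithm \ref{alg} reaches $\NRes(X_k)<\varepsilon$ within

(i) $P^C\|X_0\|^{1/2}L$ inner steps if $\alpha=\|A_k\|$;

(ii) $P^CL$ inner steps if $\alpha=\beta$.
\end{thm}

\begin{proof}
We have $\mu\le P^C$ and $X_0\ge P^{-C}I$. Testing $M(X_*)^*X_*+X_*M(X_*)\ge Q$ on a lowest eigenvector of $X_*$ gives $X_*\ge P^{-C}I$. Let $\bar\alpha=1+\|X_0\|^{1/2}$ in case (i) and $\bar\alpha=1$ in case (ii). It suffices to prove the bound $P^C\bar\alpha L$. Put
\[
\varepsilon'=\varepsilon P^{-C_0},\qquad \eta=\left(\frac{\varepsilon}{P(2+\|X_0\|)}\right)^{C_1},\qquad X_\flat=(1-\eta)X_*,
\]
where first $C_0$ and then $C_1$ are chosen as large absolute constants.

For an outer iterate $X$, write $M=M(X)$ and $S=(\alpha I+M)^{-1}$. The step \eqref{gadi} is
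\begin{align}
Y\longmapsto T(Y)+\alpha S^*F(X)S,\qquad T(Y)=S^*(\alpha^2Y+M^*YM)S.
\label{positive}
\end{align}
The map $T$ preserves order. Since $S$ commutes with $M$, each step applies $T$ to the inner residual $F(X)-M^*Y-YM$. That residual starts at $\calR(X)$, and by \eqref{key} it is an upper bound for $\calR(Y)$.

\emph{The first Newton step.} Here $\beta\le\alpha\le P^C\bar\alpha$, because
\begin{align}
\|KX\|^2\le\|K\|\,\|X\|\,\tr(KX)\qquad(X\ge0).
\label{sqrt}
\end{align}
The matrix $\hat A_0$ is normal, and its eigenvalues $\lambda$ satisfy $\re\lambda=\beta$ and $|\lambda|\le\mu$. So $T(X_0)\le qX_0$ with
\[
q=\frac{\alpha^2+\mu^2}{\alpha^2+\mu^2+2\alpha\beta}\le1-\frac1{P^C\bar\alpha}.
\]
Let $X^{\rm e}$ be the exact solution of \eqref{newton} for $k=0$. We have $\calR(X_0)\le F(X_0)\le\mu X_0$ and $A_0^*X_0+X_0A_0=2\beta X_0$. With Theorem \ref{kleinman} this gives
\begin{align}
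X_*\le X^{\rm e}\le\frac{\mu}{2\beta}X_0.
\label{first}
\end{align}
Since $X_1=X^{\rm e}+T^{\ell_0}(X_0-X^{\rm e})$, we obtain
\[
X_*-\frac{\mu q^{\ell_0}}{2\beta}X_0\le X_1\le\frac\mu\beta X_0,\qquad \calR(X_1)\le\mu q^{\ell_0}X_0.
\]
Hence for some $\ell_0\le P^C\bar\alpha L$ the matrix $X=X_1$ satisfies
\begin{align}
X\ge X_\flat,\qquad \calR(X)\le\eta X,\qquad X\le\frac{2\mu}{\beta}X_0.
\label{region}
\end{align}

\emph{One later step.} Let $X$ satisfy \eqref{region}. Then $\tr(KX)\le P^C$ and $\eta X\le Q/2$, so
\[
M^*X+XM=F(X)-\calR(X)\ge XKX+Q/2.
\]
Thus $\tilde M=X^{1/2}MX^{-1/2}$ has a positive definite Hermitian part. Its trace $\re\tr M$ is at most $P^C$ and at least $\tr(KX)/2\ge P^{-C}$. With \eqref{sqrt} this gives $P^{-C}\le\alpha\le P^C\bar\alpha$. Applying \eqref{schur} to $X^{1/2}AX^{-1/2}=X^{1/2}KX^{1/2}-\tilde M$ gives $\|\tilde M\|\le P^C$. So the singular values of $\tilde S=(\alpha I+\tilde M)^{-1}$ lie between $1/(\alpha+P^C)$ and $1/\alpha$.

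Let $X^+$ be the result of one inner step from $X$. Then
\[
\calR(X^+)\le T(\calR(X))\le\eta T(X)\le\eta X^+.
\]
Also $\calR(X_\flat)=\eta Q+\eta(1-\eta)X_*KX_*\ge0$. By \eqref{key} and \eqref{gadi}, the order-preserving map \eqref{positive} sends $X_\flat$ to a matrix $\ge X_\flat$. Hence $X^+\ge X_\flat$.

With $W=\eta I-X^{-1/2}\calR(X)X^{-1/2}\ge0$, we have
\begin{align}
X^{-1/2}X^+X^{-1/2}=I+\alpha\tilde S^*(\eta I-W)\tilde S\le(1+P^C\eta)I.
\label{relative}
\end{align}
Consider $\psi(X)=\log\det(X_\flat^{-1}X)\ge0$. The expression $-\tr(X^{-1}\calR(X))=\tr(KX)-2\re\tr A-\tr(QX^{-1})$ vanishes at $X_*$, and $Q\ge P^{-2}X_\flat$. Therefore
\begin{align*}
\tr W&\ge\tr K(X-X_*)+\tr Q(X_*^{-1}-X^{-1})\\
&\ge P^{-2}\tr(I-X_\flat X^{-1})-P^C\eta\ \ge\ P^{-2}\big(1-e^{-\psi(X)}\big)-P^C\eta.
\end{align*}
Using $\log\det(I+E)\le\tr E$ in \eqref{relative}, we conclude that
\begin{align}
\psi(X^+)\le\psi(X)-\frac{1-e^{-\psi(X)}}{P^C\bar\alpha}+P^C\eta.
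\label{descent}
\end{align}

\emph{Counting the steps.} While $\psi\ge\varepsilon'$, the last term of \eqref{descent} is at most half the preceding one, by the choice of $\eta$. The function $\log(e^\psi-1)$ is concave with derivative $1/(1-e^{-\psi})$, so it falls by at least $1/(P^C\bar\alpha)$ in each step. As $\psi(X_1)\le P^CL$, we reach $\psi<\varepsilon'$ within $P^C\bar\alpha L$ steps, with $C$ independent of $C_1$. For large $C_1$ the factors $1+P^C\eta$ in \eqref{relative} have product at most $2$ over these steps. So all of \eqref{region} persists by induction.

At the end $(1-\eta)X_*\le X\le e^{\varepsilon'}X_*$. Thus $\NRes(X)\le\|\calR(X)\|/\|Q\|\le P^C\varepsilon'<\varepsilon$.
\end{proof}

\begin{remark}
\label{twosided}
Let $Q>0$ and $\varepsilon\le\delta/(17\Gamma^3\beta)$. Let $N(\varepsilon)$ be the least total number of inner steps, over all stopping rules, with which the parameters $\alpha=\|A_k\|$, $\omega=1$ reach $\NRes<\varepsilon$. Theorems \ref{lower} and \ref{upper} give
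\[
P^{-C}\|X_0\|^{1/2}\le N(\varepsilon)\le P^C\|X_0\|^{1/2}L.
\]
For $\omega=1$, no choice of shifts avoids a logarithm of $\|X_0\|$. Indeed $T(Y)=(Y+V^*YV)/2$ with $V=(\alpha I-M)S$, so the iterate after $N$ inner steps is at least $2^{-N}X_0$.
\end{remark}

\subsection{The number of Newton steps}

We return to $Q\ge0$ and ask what a perfect inner solver could achieve. Let $X,Y$ be Hermitian with $M=M(X)$ positive stable. For real $y$ put
\[
\xi=(iyI+M)^{-1}B,\qquad H_{X,Y}=I_m+B^*(Y-X)\xi.
\]
Then $\det H_{X,Y}=p_Y(iy)/p_X(iy)$. From $M\xi=B-iy\xi$ and \eqref{key} we get the return difference identities
\begin{align}
H_{X,Y}+H_{X,Y}^*&=2I+\xi^*\big[M^*(Y-X)+(Y-X)M\big]\xi,\label{real}\\
H_{X,Y}^*H_{X,Y}&=I+\xi^*\big[\calR(X)-\calR(Y)\big]\xi.\label{modulus}
\end{align}
By Proposition \ref{initial}(ii), $H=H_{X_0,2X_0}$ satisfies $H+H^*\ge2I$.

\begin{thm}
\label{newtonlower}
Let $X_0$ be Bass's matrix and $X_{k+1}=X_k+t_k(Y_k-X_k)$. Assume that each $A_k$ is positive stable and that each $Y_k$ is Hermitian with
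\[
R_k:=F(X_k)-A_k^*Y_k-Y_kA_k\le Q.
\]
Exact Newton directions have $R_k=0$.

(i) If all $t_k\in[0,1]$, then for every $k$,
\[
k\ge\frac nm\log_2\Big(1+\frac{2\delta}{a}\Big)-\log_2\Big[\frac{e\mu}{\beta}\Big(1+\frac{n\Gamma\|KX_k\|}{a}\Big)\Big].
\]

(ii) If all $t_k\in[0,2]$, then for every $k$,
\[
k\ge\frac{\delta}{2\pi\beta}\cdot\frac nm-1-\frac\beta\delta\log\Big(1+\frac{2\Gamma\|KX_k\|}{\delta}\Big).
\]
\end{thm}

\begin{proof}
Taking $Y=0$ in \eqref{modulus} shows $\xi^*(\calR(X)-Q)\xi\ge-I$. So by \eqref{real}, the matrix $H_k=H_{X_k,X_{k+1}}$ satisfies
\begin{align}
H_k+H_k^*=2I+t_k\,\xi^*(\calR(X_k)-R_k)\xi\ge(2-t_k)I.
\label{accretive}
\end{align}
For $r>a$, average $\log|p_{X_k}/p|$ over $|s|=r$. Jensen's formula, \eqref{ratio} and \eqref{resolvent} give
\begin{align}
\sum_j\log^+\frac{|\lambda_j(A_k)|}{r}\le m\log\Big(1+\frac{\Gamma\|KX_k\|}{r-a}\Big).
\label{jensen}
\end{align}

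(i) At $y=0$, \eqref{accretive} gives $|\det A_{k+1}|\ge2^{-m}|\det A_k|$. Proposition \ref{initial} and \eqref{ratio} give
\[
(a+2\delta)^n\le|p^\#(0)|\le(\mu/\beta)^m|\det A_0|.
\]
By \eqref{jensen} with $r=a(1+1/n)$, we have $|\det A_k|\le e\,a^n(1+n\Gamma\|KX_k\|/a)^m$. These three inequalities imply (i).

(ii) Let $\nu(X)$ be the increment of $\arg p_X(iy)$ over $-\beta\le y\le\beta$. It is the sum of the angles that the segment $[-i\beta,i\beta]$ subtends at the eigenvalues of $M(X)$.

The matrix $H_k$ is nonsingular, and by \eqref{accretive} its eigenvalues have nonnegative real parts. The sum of their principal arguments is a continuous argument of $\det H_k$ with values in $[-m\pi/2,m\pi/2]$. Thus each step changes $\nu$ by at most $m\pi$. The same reasoning applies to $H_{X_0,2X_0}$, and hence
\[
\nu(X_k)-\nu(2X_0)\le(k+1)m\pi.
\]

The eigenvalues of $M(2X_0)$ have modulus at least $\beta+\delta$. Each of them contributes an angle of at most
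\[
2\arctan\frac{\beta}{\beta+\delta}=\frac\pi2-2\arctan\frac{\delta}{2\beta+\delta}\le\frac\pi2-\frac{\delta}{2\beta}.
\]
An eigenvalue of $A_k$ of modulus at most $\beta$ contributes at least $\pi/2$. If $J$ eigenvalues of $A_k$ have modulus above $\beta$, it follows that $(k+1)m\pi\ge n\delta/(2\beta)-J\pi/2$. Finally, \eqref{jensen} with $r=\beta-\delta/2$ gives $J\le(2\beta m/\delta)\log(1+2\Gamma\|KX_k\|/\delta)$.
\end{proof}

Part (ii) covers the exact line search of \cite{BB}, which selects $t_k\in[0,2]$ and keeps the iterates stabilizing. We complement it with an upper bound.

\begin{thm}
\label{newtonupper}
Let $d=\min_j\re\lambda_j(M(X_*))$. The exact Newton method \eqref{newton}, started from Bass's matrix, reaches $\|K(X_k-X_*)\|\le\varepsilon$ within
\[
16\,n\sqrt{\beta/d}+O\Big(m\log^2(\mu/\beta)+\log\log\big(4+d\|K\|\|X_0\|\varepsilon^{-2}\big)\Big)
\]
steps. The implied constant is absolute.
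\end{thm}

\begin{proof}
For $k\ge1$ put
\[
\tau_k=\tr K(X_k-X_*),\qquad v_k(y)=\log\left|\frac{p_{X_k}(iy)}{p_{X_*}(iy)}\right|,\qquad G=H_{X_k,X_*}.
\]
By \eqref{key}, $\calR(X_k)\le0$. So $G^*G\le I$ by \eqref{modulus}, and $v_k\ge0$. Integrating one linear factor at a time, in the principal value sense, gives Bode's formula
\[
\frac1\pi\int v_k\,dy=\re\tr(A_k-M(X_*))=\tau_k.
\]
The matrix $E=X_k-X_{k+1}$ solves $A_k^*E+EA_k=-\calR(X_k)$. Parseval's identity, \eqref{modulus} and $\tr(I-G^*G)\ge1-|\det G|^2$ therefore give
\begin{align}
\tau_k-\tau_{k+1}=\frac1{2\pi}\int\tr(I-G^*G)\,dy\ge\frac1{2\pi}\int(1-e^{-2v_k})\,dy\ge\frac1\pi\int\frac{v_k}{1+2v_k}\,dy.
\label{bode}
\end{align}

We first bring $\tau_k$ down to $3n\beta$. The bound \eqref{first} did not use $Q>0$, so $0\le\hat X_k\le\mu I/(2\beta)$ and $\tau_1\le n\mu$. On the imaginary axis we have three estimates. By \eqref{ratio}, $|p_{X_k}/p_{X_0}|\le e^\gamma$ with $\gamma=2m\log(\mu/\beta)$. The bound for $H_{X_0,2X_0}$ gives $|p_{X_0}|\le|p^\#|$. Identity \eqref{modulus} with $X=X_*$ and $Y=0$ gives $|p|\le|p_{X_*}|$. Hence
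\[
v_k\le\gamma+w,\qquad w(y)=\log|p^\#(iy)/p(iy)|.
\]
By Proposition \ref{initial}(iii), $w\ge0$ and $\pi^{-1}\int w\,dy\le2n\beta$. The last integrand in \eqref{bode} is at least $\min(v_k,\gamma)/(1+2\gamma)\ge(v_k-w)/(1+2\gamma)$. Thus
\[
\tau_k-\tau_{k+1}\ge\frac{\tau_k-2n\beta}{1+2\gamma},
\]
and $\tau_k\le3n\beta$ after $O(m\log^2(\mu/\beta))$ steps.

Now put $u_k=n\tau_k/d$. Moving from $iy$ to $\sigma+iy$ with $\sigma>0$ increases $|p_{X_k}|$, and it multiplies $|p_{X_*}|$ by at most $(1+\sigma/d)^n$. By Poisson's formula, $\log|p_{X_k}/p_{X_*}|\le\tau_k/\sigma$ at $\sigma+iy$. So $v_k\le\tau_k/\sigma+n\sigma/d$ for all $\sigma>0$, which gives $v_k\le2\sqrt{u_k}$. From \eqref{bode} and $1-e^{-2v}\ge2v(1-v)$,
\[
u_{k+1}\le u_k-\frac{u_k}{1+4\sqrt{u_k}},\qquad 4u_{k+1}\le(4u_k)^{3/2}.
\]
By the first inequality, the concave function $8\sqrt u+\log u$ falls by at least one in each step. Starting from $u\le3n^2\beta/d$, we reach $u\le1/16$ within $16n\sqrt{\beta/d}+O(1)$ steps. From then on the second inequality gives doubly exponential decay. The claim follows because, by \eqref{sqrt},
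\[
\|K(X_k-X_*)\|^2\le\frac{\mu}{2\beta}\,\|K\|\,\|X_0\|\,d\,u_k.\qedhere
\]
\end{proof}

\section{Examples}
\label{sec3}

Both examples are treated in closed form. We write $\operatorname{Tri}(c_1,c_0,c_2)$ for the tridiagonal Toeplitz matrix of order $n$ with diagonal $c_0$, subdiagonal $c_1$ and superdiagonal $c_2$.

\begin{example}
\label{ex1}
Let $n\ge3$ and
\[
A=\operatorname{Tri}(-1,-4+8i,-1),\qquad K=e_1e_1^*,\qquad Q=I\ \text{ or }\ Q=K.
\]
This is a single-input variant of the third example in \cite{LJZ}. We take $a=\|A\|_\infty=2+\sqrt{80}$, $\beta=1+a$ and $\Gamma=1$.
\end{example}

The equation is well conditioned for all $n$. Since $A+A^*\le-4I$, the exact Newton iterates started from zero lie between $0$ and $I/4$, and so does $X_*$. Their closed-loop matrices satisfy $M+M^*\ge\frac72I$. Hence their errors obey $\|X_{k+1}-X_*\|\le\frac27\|X_k-X_*\|^2$, and three steps give an error below $10^{-8}$.

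Now let $X_0$ be Bass's matrix. The controllability matrix of $(A,e_1)$ is upper triangular with diagonal entries $\pm1$. Ackermann's pole placement formula therefore gives $2e_1^*X_0=\pm e_n^*p^\#(A)$. Put $\phi_j=j\pi/(n+1)$. The eigenvalues of $A$ are $-4+8i+2\cos\phi_j$, and the last entries of its orthonormal eigenvectors have squared moduli $2\sin^2\phi_j/(n+1)$. Proposition \ref{initial}(iii) yields
\begin{align}
\|X_0e_1\|^2=\frac1{2(n+1)}\sum_{j=1}^n\sin^2\phi_j\;U_n\big(\sqrt{80}-1+\cos\phi_j\big)^2,
\label{cheb}
\end{align}
where $U_n$ is the Chebyshev polynomial of the second kind.

We have $VX_0+X_0V=2X_0KX_0$ with $V=\operatorname{Tri}(-1,\beta-4,-1)$ and $\|V\|<10$. Together with Proposition \ref{initial}(i), this gives $\|X_0\|\le\|X_0e_1\|^2\le10\|X_0\|$. For $Q=I$ we have $P=O(n)$. So Remark \ref{twosided} and \eqref{cheb} give, for fixed $\varepsilon\le4\cdot10^{-3}$,
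\[
N(\varepsilon)=\big(\sqrt{80}+\sqrt{79}\big)^{n+O(\log n)}=(17.83\ldots)^{n+O(\log n)}.
\]
With the shift $\alpha=\beta$, polynomially many inner steps suffice. By Theorems \ref{newtonlower} and \ref{newtonupper}, the exact Newton method needs $\Theta(n)$ steps to compute the gain to a fixed accuracy.

The lower bounds also hold for $Q=K$, where $X_0$ is the matrix printed in Algorithm 1 of \cite{LJZ}. For $n=16$ we have $\mu<766$, and the term $j=1$ in \eqref{cheb} gives $\|X_0e_1\|>10^{18}$. Hence $N_0>10^9$. With the recommended shift, the normalized residual exceeds $4\cdot10^{-3}$ throughout the first $10^9$ inner steps.

\begin{example}
Fix $0<a<\beta$ and put $\sigma=\sqrt{\beta^2-a^2}$ and $z_j=\chi^{-1}e^{2\pi ij/n}$. Let
\[
A=\operatorname{diag}\Big(\sigma\frac{1+z_j}{1-z_j}-\beta\Big),\qquad K=bb^*,\qquad b_j=\frac{\sqrt\sigma}{1-z_j}.
\]
\end{example}

The diagonal entries of $A$ are distinct and have modulus $a$. The solution of \eqref{bass} is the circulant matrix $Z_{jl}=1/(1-z_j\bar z_l)$. Its eigenvalues are $n\chi^{-2l}/(1-\chi^{-2n})$ for $0\le l<n$. So $\|X_0\|\le\chi^{2n}/n$, and \eqref{sqrt} gives $\|KX_0\|=O(\sqrt n\,\chi^n)$. Direct sums give the corresponding bound with $\chi^{n/m}$ when $m$ divides $n$. Thus the base $\chi$ in Proposition \ref{gain} cannot be increased.

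\section{Conclusion}
\label{sec4}

Started from Bass's matrix, the Newton-GADI method with the norm shift stagnates for exponentially many steps on all controllable equations with bounded coefficients and a bounded number of inputs. Neither relaxation nor the inner stopping rule can prevent this. For $Q>0$ and a suitable stopping rule, a constant shift lowers the dependence on $X_0$ from a square root to a logarithm. A cost of order $n/m$ is due to the initial matrix itself, and it remains under exact inner solves and line search in $[0,2]$.

We have not optimized the polynomial factors. The exact leading constant in the number of Newton steps remains open, even for Example \ref{ex1}.

\end{document}
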